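\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times,indentfirst,cite}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Alt}{Alt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\title{Finite intersection property for aggregative games and a five-player criterion for existence of equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smooth, strictly increasing aggregators for which every game of strategic substitutes has a pure Nash equilibrium, with no convexity of costs or strategy sets. Under a constant rank condition, they are exactly those obtained by nesting the aggregators derived from multi-affine polynomials and from their logarithms. Existence for any number of players is thereby reduced to local existence for five players, and five cannot be replaced by four. Two applications are given.

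\bigskip

\noindent{\bf Keywords:} Nash equilibrium, Finite intersection property, Aggregative game, Strategic substitutes, Multi-affine polynomial

\bigskip

\noindent{\bf MSC (2020):} 91A10, 47H10, 49J40, 53A60
\end{abstract}

\section{Introduction}

Consider $p$ players. Player $i$ chooses $x_i$ in a non-empty compact set $C_i\subset\R$, sees the rivals through a number $\sigma_i(x)$ that does not depend on $x_i$, and pays $\theta_i(x_i,\sigma_i(x))$. With $C=\prod_iC_i$, the \emph{aggregative Nash equilibrium problem} asks for
\begin{equation}\label{NEP}
x\in C\mbox{ such that }\theta_i(x_i,\sigma_i(x))\leq\theta_i(y_i,\sigma_i(x))\mbox{ for all $i$ and all }y_i\in C_i.\tag{NEP}
\end{equation}
This is the Minty equilibrium problem, $f_0(y,x)\leq0$ for all $y\in C$, of the bifunction
\[
f_0(y,x):=\sum_i\bigl(\theta_i(x_i,\sigma_i(x))-\theta_i(y_i,\sigma_i(x))\bigr).
\]
Following Nessah and Tian \cite{NT}, Cotrina and Svensson \cite{CS} showed that no convexity is needed to solve such problems when $f_0$ has the finite intersection property. They verified this property for games whose costs are convex or separable. It is natural to ask which forms of interaction guarantee it.

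For increasing aggregators $\sigma_i$ and non-decreasing best responses, existence follows from Tarski's theorem, see \cite{Topkis}. The difficult case is that of \emph{strategic substitutes}, as in Cournot competition. Here the best responses $\beta_i$ are non-increasing, possibly discontinuous, and one looks for
\begin{equation}\label{FP}
x\mbox{ such that }x_i=\beta_i(\sigma_i(x))\mbox{ for all }i.\tag{FP}
\end{equation}
Novshek \cite{Novshek} and Kukushkin \cite{K94} proved existence for $\sigma_i=\sum_{j\neq i}x_j$. Dubey, Haimanko and Zapechelnyuk \cite{DHZ} and Kukushkin \cite{K05} extended it to partial derivatives of multi-affine polynomials, and Jensen \cite{Jensen} to aggregators that admit a suitable potential. All these conditions are sufficient ones. Converse theorems are known for other classes of games, see \cite{K94b,HKM}, and the linear networks that admit a quadratic best-response potential are characterized in \cite{BKS}. We know of no converse for nonlinear aggregators and an arbitrary number of players.

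The purpose of this paper is to prove one. Let the aggregators be smooth, with $\partial_j\sigma_i>0$ for $j\neq i$. Assume also a constant rank condition, which is void for $p\leq3$ and always holds near the points of an open dense set. Theorem \ref{main} shows that the following are equivalent.
\begin{itemize}
\item Every game of strategic substitutes with these aggregators has an equilibrium.
\item The same holds locally for all subgames with at most five players.
\item The players can be arranged in a tree of groups, linked through scalar aggregates, and in each group, up to changes of scale,
\begin{equation}\label{MA}
\sigma_i(x)=\frac{\partial_iR(x)}{1+\kappa R(0,x_{-i})}
\end{equation}
for a constant $\kappa$ and a multi-affine polynomial $R$ with $1+\kappa R>0$.
\end{itemize}
The case $\kappa=0$ is the polylinear family of \cite{K05}. So the only further possibilities are $\kappa\neq0$ and nesting. The question cannot be decided by linearization. In Example \ref{sharp} existence fails for five players, although it holds for every four of them and for every linearization.

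The notation is fixed in Section \ref{prel}. Section \ref{fip} relates \eqref{NEP} and \eqref{FP} to the finite intersection property and gives the sufficient conditions. Section \ref{nec} derives two obstructions, with three and with five players. The classification is proved in Section \ref{class}, and Section \ref{appl} applies it to mixed variational inequalities and to some network games.

\section{Preliminaries and notations}\label{prel}

Let $N=\{1,\dots,p\}$ with $p\geq2$. A \emph{box} is a product of non-empty open intervals. A \emph{system} on a box $X=\prod_iI_i$ is a family $\sigma=(\sigma_i)_{i\in N}$ of $C^\infty$ functions on $X$ with
\[
\partial_i\sigma_i=0\quad\mbox{and}\quad\partial_j\sigma_i>0\mbox{ for }j\neq i.
\]
A \emph{subsystem} is obtained by deleting some players and fixing their variables. A \emph{change of scale} replaces each $x_i$ and each $\sigma_i$ by its image under an increasing diffeomorphism of intervals. A \emph{reaction} of player $i$ is a non-increasing map from $\R$ into a compact subset of $I_i$.

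\begin{definition}
A system $\sigma$ is said to:
\begin{itemize}
\item \emph{guarantee equilibria} if \eqref{FP} has a solution for all reactions with finite ranges;
\item pass the \emph{$n$-player test} if each point of $X$ lies in a box on which all subsystems with at most $n$ players guarantee equilibria.
\end{itemize}
\end{definition}

Both properties are invariant under changes of scale. They pass to smaller boxes and, by using constant reactions, to subsystems.

A partition $N=U\cup W$ with $|U|,|W|\geq2$ is a \emph{cut} at $x$ if both matrices $(\partial_j\sigma_i(x))_{i\in U,j\in W}$ and $(\partial_i\sigma_j(x))_{i\in U,j\in W}$ have rank one. We often name a cut by one of its sides. The system is \emph{regular} if it has the same cuts at all points. Each partition is a cut on a closed set, and the boundaries of these sets are nowhere dense. Hence every system is regular on a box around each point of an open dense set.

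\begin{lemma}\label{level}
Let $\tau$ and $g$ be smooth functions on a box. If $\tau$ has positive partial derivatives and $\nabla g$ is everywhere parallel to $\nabla\tau$, then $g=\varphi\circ\tau$ with $\varphi$ smooth.
\end{lemma}
\begin{proof}
After rescaling, the box is $\R^n$. Each line with direction $(1,\dots,1)$ meets each non-empty level set of $\tau$ exactly once, and transversally. Thus the level sets are connected, and $g$ is constant on them. Smoothness follows because $\tau$ is a submersion.
\end{proof}

A function $L(a,t)$ has \emph{(strictly) increasing differences} if $L(a',t)-L(a,t)$ is non-decreasing (strictly increasing) in $t$ whenever $a<a'$. The next fact is standard.

\begin{lemma}\label{impl}
Let $L$ have strictly increasing differences on a product of intervals $I\times J$. Let $A\subset I$ and $T\subset J$ be finite and let $\beta:T\to A$ be non-increasing. There is $h:A\to\R$ such that, for each $t\in T$, the point $\beta(t)$ is the only minimizer of $L(\cdot,t)+h$ on $A$.
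\end{lemma}
\begin{proof}
Let $a_1<\dots<a_n$ be the values of $\beta$, and take $t_k$ strictly between the sets $\beta^{-1}(a_{k+1})$ and $\beta^{-1}(a_k)$. Put $h(a_{k+1})-h(a_k)=L(a_k,t_k)-L(a_{k+1},t_k)$. The increment of $L(\cdot,t)+h$ from $a_k$ to $a_{k+1}$ then has the sign of $t-t_k$. Take $h$ large on the rest of $A$.
\end{proof}

We also need a result from graph theory.

\begin{theorem}[Seinsche \cite{Seinsche}]\label{P4}
If a finite graph with at least two vertices and its complement are both connected, then the graph contains an induced path on four vertices.
\end{theorem}

\section{The finite intersection property}\label{fip}

As in \cite{CS}, $f_0$ has the \emph{finite intersection property} (fip) on $C$ if for each finite $A\subset C$ there is $x\in C$ with $f_0(a,x)\leq0$ for all $a\in A$. A \emph{game of strategic substitutes} over $\sigma$ consists of non-empty compact sets $C_i\subset I_i$ and continuous costs $\theta_i:C_i\times\sigma_i(X)\to\R$ with increasing differences.

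\begin{proposition}\label{equiv}
Fix continuous functions $L_i$ on $I_i\times\sigma_i(X)$ with strictly increasing differences. The following are equivalent:
\begin{enumerate}
\item $\sigma$ guarantees equilibria;
\item in every game of strategic substitutes over $\sigma$, $f_0$ has the fip on $C$;
\item in every such game, \eqref{NEP} has a solution;
\item \eqref{NEP} has a solution for all finite $C_i$ and all costs $L_i(x_i,t)+h_i(x_i)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume 1 and let $A\subset C$ be finite and non-empty. The least minimizer of $\theta_i(\cdot,t)$ on the $i$-th projection of $A$ is non-increasing in $t$. A solution $x$ of \eqref{FP} for these reactions satisfies $f_0(a,x)\leq0$ for all $a\in A$, which gives 2. The sets $\{x\in C:f_0(y,x)\leq0\}$ are compact, so 2 implies 3, as in \cite{CS}. Clearly 3 implies 4. Finally, 4 implies 1 by Lemma \ref{impl}, with $C_i$ the range of $\beta_i$ and $T=\sigma_i(C)$.
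\end{proof}

For arbitrary reactions, call $x$ a \emph{weak solution} of \eqref{FP} if each $(\sigma_i(x),x_i)$ lies in the closure of the graph of $\beta_i$.

\begin{lemma}\label{weak}
If $\sigma$ guarantees equilibria, then \eqref{FP} has a weak solution for all reactions.
\end{lemma}
\begin{proof}
Round the reactions to finer and finer finite grids in fixed compact intervals, and take a cluster point of the corresponding solutions.
\end{proof}

We now define the systems that appear in the classification. A polynomial is \emph{multi-affine} if it is affine in each variable.

\begin{definition}
A system $\sigma$ is said to be:
\begin{itemize}
\item \emph{multi-affine} if, after a change of scale, $0\in X$ and \eqref{MA} holds with $\kappa\in\R$, $R$ multi-affine and $1+\kappa R>0$ on $X$;
\item the \emph{join} of systems $\sigma'$ and $\sigma''$, with players $U\cup\{*\}$ and $W\cup\{*\}$, if $N=U\cup W$ is a partition with $|U|,|W|\geq2$, the interval of $*$ in each system is the range of the aggregator of $*$ in the other, and
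\[
\sigma_i(x)=\sigma_i'\bigl(x_U,\sigma''_*(x_W)\bigr)\ (i\in U),\qquad
\sigma_j(x)=\sigma_j''\bigl(x_W,\sigma'_*(x_U)\bigr)\ (j\in W);
\]
\item \emph{nested multi-affine} if it is obtained from multi-affine systems by finitely many joins, possibly none.
\end{itemize}
\end{definition}

The proof of the next result is the potential argument of \cite{DHZ,K05,Jensen}.

\begin{proposition}\label{pot}
Multi-affine systems guarantee equilibria.
\end{proposition}
\begin{proof}
Put $P=\kappa^{-1}\log(1+\kappa R)$ and $L(a,t)=\kappa^{-1}\log(1+\kappa at)$, read as $R$ and $at$ if $\kappa=0$. Since
\[
1+\kappa R(x)=\bigl(1+\kappa R(0,x_{-i})\bigr)\bigl(1+\kappa x_i\sigma_i(x)\bigr),
\]
$L$ is defined on $I_i\times\sigma_i(X)$, and $P(x)=P(0,x_{-i})+L(x_i,\sigma_i(x))$. Moreover $\partial_a\partial_tL=(1+\kappa at)^{-2}>0$. Given reactions with finite ranges $C_i$, take $h_i$ from Lemma \ref{impl} with $T=\sigma_i(C)$. Any minimizer of $P(x)+\sum_ih_i(x_i)$ on $C$ solves \eqref{FP}.
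\end{proof}

\begin{proposition}\label{join}
If $\sigma'$ and $\sigma''$ guarantee equilibria, then so does their join.
\end{proposition}
\begin{proof}
Fix reactions with finite ranges $C_i$, and let $r_1<\dots<r_n$ be the values of $\sigma'_*$ on $\prod_{i\in U}C_i$. Let $E_k$ be the set of values $\sigma''_*(x_W)$, where $x_W$ solves $x_j=\beta_j(\sigma''_j(x_W,r_k))$ for all $j\in W$. It is finite and non-empty. Define
\[
t_1=\max E_1,\qquad t_k=\max\{t\in E_k:~t\leq t_{k-1}\}.
\]
Suppose that this recursion first fails at $k$. Give player $*$ of $\sigma''$ the reaction equal to $r_l$ on $]t_l,t_{l-1}]$ for $l<k$, where $t_0=+\infty$, and equal to $r_k$ on $]-\infty,t_{k-1}]$. Then \eqref{FP} for $\sigma''$ has no solution, a contradiction.

So $r_k\mapsto t_k$ is well defined and non-increasing. Extend it to a reaction of player $*$ of $\sigma'$ with the same range. A solution of \eqref{FP} for $\sigma'$ has the form $(x_U,t_k)$ with $\sigma'_*(x_U)=r_k$. Complete $x_U$ by an $x_W$ that realizes $t_k\in E_k$.
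\end{proof}

\section{Obstructions to existence}\label{nec}

\subsection{Three players}

We call $\sigma$ \emph{reversible} if it satisfies Kolmogorov's cycle identity
\begin{equation}\label{K}
\partial_j\sigma_i\;\partial_k\sigma_j\;\partial_i\sigma_k=\partial_i\sigma_j\;\partial_j\sigma_k\;\partial_k\sigma_i\quad\mbox{on $X$, for all distinct }i,j,k.
\end{equation}
For linear systems this is the transitivity condition of \cite{BKS}.

\begin{proposition}\label{three}
A system that passes the three-player test is reversible.
\end{proposition}
\begin{proof}
We may assume that $p=3$ and that $\sigma$ guarantees equilibria. Fix $\bar x$ and put $g_{ij}=\partial_j\sigma_i(\bar x)$, $u=g_{12}g_{23}g_{31}$ and $v=g_{21}g_{32}g_{13}$. If $u\neq v$, then $2\sqrt{uv}<u+v$, so there are $d_1,d_2>0$ with
\[
d_1d_2>g_{12}g_{21}\quad\mbox{and}\quad d_1g_{23}g_{32}+d_2g_{13}g_{31}<u+v.
\]
For $i=1,2$, let $\beta_i(t)$ be the projection of $\bar x_i-(t-\sigma_i(\bar x))/d_i$ onto a small closed interval centred at $\bar x_i$. For $x_3$ near $\bar x_3$ the composition of the two responses is a contraction. So the first two equations of \eqref{FP} have a unique solution, which is the one given by the implicit function theorem. Along it,
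\[
\frac{d\sigma_3}{dx_3}(\bar x_3)=\frac{u+v-d_1g_{23}g_{32}-d_2g_{13}g_{31}}{d_1d_2-g_{12}g_{21}}>0.
\]
Let $\beta_3(t)=\bar x_3+\delta$ for $t\leq\sigma_3(\bar x)$, and $\beta_3(t)=\bar x_3-\delta$ otherwise. For small $\delta>0$ there is no weak solution, contrary to Lemma \ref{weak}.
\end{proof}

\begin{lemma}\label{additive}
After a change of scale, a reversible system with three players has the form $\sigma_a=x_b+x_c$, where $\{a,b,c\}=\{1,2,3\}$.
\end{lemma}
\begin{proof}
Put $\rho_1=\partial_2\sigma_1/\partial_3\sigma_1$ and define $\rho_2,\rho_3$ cyclically. Then $\rho_1\rho_2\rho_3=1$ and $\rho_a$ does not depend on $x_a$. Fixing $x_1$ shows that $\rho_1=e_2(x_2)/e_3(x_3)$ with $e_2,e_3>0$. The function $e_1:=\rho_3e_2=e_3/\rho_2$ depends only on $x_1$. In the variables $\int e_a\,dx_a$ all the $\rho_a$ equal $1$, and Lemma \ref{level} applies.
\end{proof}

\subsection{Five players}

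Let $\sigma$ be reversible. The weights $w_1=1$ and $w_j=\partial_j\sigma_1/\partial_1\sigma_j$ make the array
\[
B_{ij}:=w_i\,\partial_j\sigma_i>0\qquad(i\neq j)
\]
symmetric. Positive weights with this property are unique up to a common function as factor. Put $z_{ij}:=\partial_j\log w_i$. For distinct $i,j,k$, the symmetry of the second derivatives of $\sigma_i$ gives
\begin{equation}\label{curl}
\partial_kB_{ij}-\partial_jB_{ik}=z_{ik}B_{ij}-z_{ij}B_{ik},
\end{equation}
and the cyclic sum of these identities is
\begin{equation}\label{syz}
(z_{ik}-z_{jk})B_{ij}+(z_{ji}-z_{ki})B_{jk}+(z_{kj}-z_{ij})B_{ki}=0.
\end{equation}

Fix a point of $X$. A set $S\subset N$ is \emph{prime} if $|S|\geq4$ and its subsystem has no cut there. Thus $\{i,j,k,l\}$ is prime if and only if $B_{ij}B_{kl}$, $B_{ik}B_{jl}$ and $B_{il}B_{jk}$ are distinct. A \emph{splitting} on $S$ is a family of numbers $(\lambda_i,\mu_i)_{i\in S}$ such that
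\begin{equation}\label{split}
z_{ij}=\lambda_j+\mu_iB_{ij}\quad\mbox{for all distinct }i,j\in S.
\end{equation}
This says that, in the variables of $S$, the covector $d\log w_i-\sum_j\lambda_jdx_j$ lies in the span of $dx_i$ and $d\sigma_i$. A change of scale multiplies $w_i$ by a function of $(x_i,\sigma_i)$, and a common factor only shifts $\lambda$. Neither operation affects the existence of splittings, or the agreement of two of them on their common players.

\begin{lemma}\label{four}
A prime quadruple has exactly one splitting.
\end{lemma}
\begin{proof}
Let the quadruple be $\{1,2,3,m\}$. By Lemma \ref{additive} we may assume that $\sigma_a=x_b+x_c$ and $w_a=1$ for $a\leq3$, when the other variables are fixed at the given point. Then $z_{ab}=0$ and $B_{ab}=1$ for $a,b\leq3$. So the splittings on $\{1,2,3\}$ are given by $\lambda_a=-\mu_a=\ell$, with $\ell\in\R$. The numbers $q_a:=B_{am}$ are distinct, and \eqref{syz} reads
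\[
z_{am}-z_{bm}=z_{ma}q_b-z_{mb}q_a.
\]
The cyclic sum shows that the vectors $(1,1,1)$, $q$ and $(z_{ma})_a$ are linearly dependent. Hence
\begin{equation}\label{ell}
z_{ma}=\ell+\mu_mq_a\qquad(a=1,2,3)
\end{equation}
for a unique pair $(\ell,\mu_m)$. It follows that $\lambda_m:=z_{am}+\ell q_a$ does not depend on $a$.
\end{proof}

\begin{definition}
A system is \emph{coherent} if it is reversible and, at every point, the splittings of any two prime quadruples with three common players agree on these players.
\end{definition}

Coherence is a finite list of identities between the first and second derivatives of $\sigma$. To prove that it is necessary, we perturb an additive game that has a closed curve of equilibria. For $t\in\,]-1,1[$ and $y\in\,]-1,1[^3$, put
\[
g(t)=-\frac{t}{2(1-t^2)},\qquad s=y_1+y_2+y_3,\qquad F_a(y)=s-y_a-g(y_a).
\]
Write $V=(y_1-y_2)(y_1-y_3)(y_2-y_3)$ and $\Alt G=\frac16\sum_\pi{\rm sgn}(\pi)\,G\circ\pi$, where $\pi$ runs over the permutations of the coordinates.

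\begin{lemma}\label{curve}
The zero set of $F$ is the disjoint union of $\{0\}$ and a smooth closed curve $\Gamma$. Moreover, for every polynomial $G$ on $\R^3$:
\begin{enumerate}
\item on $\Gamma$, the kernel of the symmetric matrix $DF$ is the tangent line;
\item $\oint_\Gamma G\,ds=\oint_\Gamma\Alt G\,ds$, and $\oint_\Gamma V\,ds\neq0$;
\item if $\Alt G=0$ on $\Gamma$, then $G=\sum_a\Phi_a(y_a)$ on $\Gamma$, with $\Phi_a\in C_c^\infty(]-1,1[)$;
\item if $q\in\R^3$ has distinct positive entries, then $\Alt(q\cdot y)^3$ is a non-zero constant multiple of $V$, and $\Alt G=\Alt H(q\cdot y)$ on $\Gamma$ for some polynomial $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi(t)=t+g(t)$. The equation $F_a=0$ means $\psi(y_a)=s$, that is, $y_a$ is a root of
\begin{equation}\label{cubic}
t^3-st^2-\tfrac12t+s=(t-s)(t^2-1)+\tfrac12t.
\end{equation}
The only zero of $F$ with three equal coordinates is $0$. The roots of \eqref{cubic} add up to $s$. So the other zeros are exactly the orderings of its three roots, when these all lie in $]-1,1[$.

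The function $\psi$ is odd. It decreases from $+\infty$ to a value $-s^*$, increases to $s^*$, and decreases to $-\infty$. Hence $\Gamma$ consists of six arcs, one for each ordering, parametrized by $s\in[-s^*,s^*]$. The two largest roots meet at $s^*$ and the two smallest meet at $-s^*$, so the arcs form a single circle. The matrix $DF$ has off-diagonal entries $1$ and diagonal entries $1-\psi'(y_a)$. One root is always simple, so $DF$ has rank at least two on $\Gamma$. Therefore $\Gamma$ is smooth and 1 holds.

Transpositions preserve $s$ and reverse the orientation of $\Gamma$, which gives the first part of 2. The six arcs contribute equally to $\oint V\,ds$, and $V$ does not vanish inside an arc. This gives the second part.

Modulo sums of polynomials that are symmetric in some pair of variables, $G\circ\pi$ equals ${\rm sgn}(\pi)G$, so $G$ equals $\Alt G$. On $\Gamma$ we have $y_b+y_c=g(y_a)$ and $y_by_c=-\frac12-y_ag(y_a)$. So a polynomial symmetric in $y_b,y_c$ is there a smooth function of $y_a$. After a cut-off, this proves 3.

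We have $\Alt G=V\,S_G$ with $S_G$ a symmetric polynomial. On the roots of \eqref{cubic}, $S_G$ is a polynomial in $s$. As $s\to+\infty$ the roots are $s+o(1)$, $1+o(1)$ and $-1+o(1)$. Thus $V\sim2s^2$ and, for $n\geq3$,
\[
6\Alt(q\cdot y)^n=2n\,s^{n-1}\sum_{\rm cyclic}q_1^{n-1}(q_2-q_3)+o(s^{n-1}).
\]
The sum is $V(q)$ times the second divided difference of $t^{n-1}$ at $q_1,q_2,q_3$, so it is not zero. Hence the polynomial in $s$ attached to $(q\cdot y)^n$ has degree exactly $n-3$. This proves 4.
\end{proof}

\begin{proposition}\label{five}
A system that passes the five-player test is coherent.
\end{proposition}
\begin{proof}
It is reversible by Proposition \ref{three}. We may assume that $p=5$, that $\sigma$ guarantees equilibria, and that $\{1,2,3,4\}$ and $\{1,2,3,5\}$ are prime at the origin. We may also assume that $\sigma(0)=0$, and that $\sigma_a=x_b+x_c$ and $w_a=1$ on the slice $x_4=x_5=0$. Here and below $a\leq3$ and $m\in\{4,5\}$. Let $q^m$, $\ell_m$ and $\mu_m$ be as in \eqref{ell}. We suppose that $\ell_4\neq\ell_5$ and construct reactions with no weak solution.

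\emph{Step 1: a form without zeros on $\Gamma$.} For small $\varepsilon>0$ put $x_a=\varepsilon y_a$, $\tau_m=w_m(0)\sigma_m/\varepsilon$ and $W_m=w_m/w_m(0)$. On the slice these are smooth functions of $(y,\varepsilon)$, with
\[
\tau_m=q^m\cdot y+O(\varepsilon),\qquad W_m=1+\varepsilon(\ell_ms+\mu_m\,q^m\cdot y)+O(\varepsilon^2).
\]
Fix a compact interval $J$ whose interior contains the values of $\tau_4,\tau_5$ on $[-\varepsilon,\varepsilon]^5$ for all small $\varepsilon$. By Lemma \ref{curve}, and since $\Alt$ annihilates quadratic polynomials, we can choose $H_m(t)=c_mt^3-Mt^2$ so that
\[
\Alt H_4(q^4\cdot y)=V,\qquad\Alt H_5(q^5\cdot y)=-V,\qquad H_m''<0\mbox{ on }J.
\]
The same lemma gives $\Phi_a$ with $\sum_a\Phi_a(y_a)+\sum_mH_m(q^m\cdot y)=0$ on $\Gamma$. Consider on $\Gamma$ the one-form
\[
\alpha=\sum_a\Phi_a'(y_a)\,dy_a+\sum_mW_m\,H_m'(\tau_m)\,d\tau_m.
\]
We have $\alpha=\varepsilon\alpha_1+O(\varepsilon^2)$, where $\alpha_1$ differs from $\sum_m\ell_m\,s\,dH_m(q^m\cdot y)$ by an exact form. Integration by parts gives
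\[
\oint_\Gamma\alpha_1=-(\ell_4-\ell_5)\oint_\Gamma V\,ds\neq0.
\]
So $\alpha_1+dG$ has no zero on $\Gamma$ for some smooth $G$. By $C^1$ approximation we can take $G$ polynomial. Lemma \ref{curve} then gives $G=\sum_a\tilde\Phi_a(y_a)+\tilde H(q^4\cdot y)$ on $\Gamma$. Replace $\Phi_a$ by $\Phi_a+\varepsilon\tilde\Phi_a$ and $H_4$ by $H_4+\varepsilon\tilde H$. Now $\alpha=\varepsilon(\alpha_1+dG)+O(\varepsilon^2)$. We fix $\varepsilon$ so small that $\alpha$ has no zero on $\Gamma$, that $H_4''<0$ on $J$, and that $[-\varepsilon,\varepsilon]^5\subset X$.

\emph{Step 2: continuous reactions with a single solution.} For small $\eta>0$, the function $g-\eta\Phi_a'$ is a decreasing diffeomorphism from $]-1,1[$ onto $\R$. So the equations
\begin{equation}\label{pert}
\sigma_a/\varepsilon=g(y_a)-\eta\Phi_a'(y_a),\qquad x_m=\varepsilon\eta H_m'(\tau_m)
\end{equation}
are an instance of \eqref{FP} with continuous reactions, once $H'_m$ is continued by constants outside $J$. By contraction, the last two equations determine $x_4,x_5$ as smooth functions of $(y,\eta)$. The first three then become
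\[
F(y)+\eta E(y)+O(\eta^2)=0,\qquad E_a=\Phi_a'(y_a)+\sum_m\partial_m\sigma_a\,H_m'(\tau_m),
\]
with $E$ evaluated on the slice. There $\partial_m\sigma_a=w_m\partial_a\sigma_m$, so $\sum_aE_a\,dy_a=\alpha$ on $\Gamma$.

The values $g(y_a)$ at the solutions are bounded. Hence, as $\eta\to0$, the solutions can accumulate only on $\Gamma\cup\{0\}$. Let $y=y^0+\nu$ be a solution close to $\Gamma$, with $y^0\in\Gamma$ and $\nu$ normal to the unit tangent $T$ at $y^0$. By part 1 of Lemma \ref{curve}, $|\nu|=O(\eta)$ and $T\cdot F(y)=O(\eta^2)$. Thus $T\cdot E(y^0)=O(\eta)$, which Step 1 excludes for small $\eta$. The matrix $DF(0)$ has eigenvalues $\frac52,-\frac12,-\frac12$. So for small $\eta$ the system \eqref{pert} has exactly one solution $y^*$, and $y^*\to0$ as $\eta\to0$.

\emph{Step 3: removal of the last solution.} Near $y^*$, the equations of the players other than $3$ determine their variables as smooth functions of $y_3$. Let $\chi(y_3)$ be the reaction of player $3$ along this branch, in the units of $y$. For $\eta=0$ we have $g'(0)=-\frac12$, so $dy_1/dy_3=dy_2/dy_3=-\frac23$ and $\chi'(0)=\frac83$. Fix $\eta>0$ as in Step 2 with $\chi'(y_3^*)>2$.

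Modify the reaction of player $3$ by moving each value in $]y_3^*-\delta,y_3^*+\delta[$ to a nearest end point. It is still non-increasing. A weak solution of the new problem has $y_3\neq y_3^*$, so it does not solve \eqref{pert}. It must therefore have $y_3=y_3^*\pm\delta$, while the old reaction of player $3$ lies within $\delta$ of $y_3^*$. As $\delta\to0$ such points tend to $y^*$, so they lie on the branch above. But $|\chi(y_3^*\pm\delta)-y_3^*|>2\delta$ for small $\delta$. Hence there is no weak solution, contrary to Lemma \ref{weak}.
\end{proof}

\section{The classification}\label{class}

We first glue the splittings of quadruples. The device of enlarging a prime set by one or two elements comes from Ehrenfeucht and Rozenberg \cite{ER}.

\begin{lemma}\label{quad}
Every prime set $S$ contains a prime quadruple.
\end{lemma}
\begin{proof}
Suppose not. Fix $o\in S$ and give each pair $\{a,b\}\subset S\setminus\{o\}$ the colour $B_{ab}/(B_{oa}B_{ob})$. No triangle has three distinct colours, since with $o$ it would form a prime quadruple. Let $K$ be a non-trivial connected component of the graph of one colour. Each vertex outside $K$ is then joined to all of $K$ in a single colour. So $K$ is a cut of $S$, unless $K=S\setminus\{o\}$.

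Thus the graph of each colour is connected. There are at least two colours, since otherwise every pair is a cut. By Theorem \ref{P4}, the graph of a colour $\gamma$ contains an induced path $a,b,c,d$. The triangles $acd$ and $abd$ show that $ac$, $ad$ and $bd$ have one colour $\gamma'\neq\gamma$. As $\gamma^2$, $\gamma'^2$ and $\gamma\gamma'$ are distinct, $\{a,b,c,d\}$ is prime, a contradiction.
\end{proof}

\begin{lemma}\label{glue}
If $\sigma$ is coherent and $N$ is prime at a point, then $N$ has exactly one splitting there.
\end{lemma}
\begin{proof}
A non-zero solution of $\lambda_j+\mu_iB_{ij}=0$ would make every pair a cut, which proves uniqueness. For existence, note that we may subtract from $z$ any array $\lambda_j+\mu_iB_{ij}$. This preserves \eqref{syz} and the agreement of splittings.

By Lemmas \ref{four} and \ref{quad} there is a maximal prime set $S$ that has a splitting. We may assume that $z=0$ on $S$. Suppose that $S\neq N$ and let $m\notin S$. For $a\in S$ put $u_a=z_{am}$, $v_a=z_{ma}/B_{am}$ and $\zeta_a=(u_a,v_a)$. By \eqref{syz},
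\[
(u_a-u_b)B_{ab}=(v_a-v_b)B_{am}B_{bm}.
\]
So if $\zeta_a\neq\zeta_b$, then $u_a\neq u_b$ and the line through these points has slope $B_{ab}/(B_{am}B_{bm})$.

Suppose that the points $\zeta_a$ are distinct. Those of a prime quadruple in $S$ cannot be collinear, so it contains $a,b,c$ with three distinct slopes. Then $\{a,b,c,m\}$ is prime. By coherence its splitting vanishes on $a,b,c$, so $u_a=u_b=u_c$, a contradiction.

Hence some point is shared by a class $K\subset S$ with $|K|\geq2$. By the formula for the slopes, the block $K\times(S\setminus K)$ of $B$ has rank at most one. As $S$ is prime, $|S\setminus K|\leq1$. Subtracting suitable $\lambda_m$ and $\mu_m$, we may assume that $\zeta=0$ on $K$. We claim that there are $\hat m\in S$ and $t_m>0$ such that
\begin{equation}\label{twin}
B_{bm}=t_mB_{b\hat m}\quad\mbox{and}\quad z_{bm}=z_{mb}=0\qquad\mbox{for all }b\in S\setminus\{\hat m\}.
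\end{equation}
If $S\setminus K=\{\hat m\}$, this follows from the slopes. If $K=S$, then $S\cup\{m\}$ has a splitting, so it has a cut by maximality. Since $S$ is prime, this cut is a pair $\{m,\hat m\}$, and \eqref{twin} holds again. The first relation in \eqref{twin} determines $\hat m$, because $S$ is prime.

Do this for every $m\notin S$, and put $\hat b=b$ and $t_b=1$ for $b\in S$. There must be $m,n$ with $\hat m\neq\hat n$ and
\begin{equation}\label{bad}
B_{mn}\neq t_mt_nB_{\hat m\hat n},
\end{equation}
since otherwise some fibre of $m\mapsto\hat m$ would be a cut of $N$. By \eqref{twin}, $m,n\notin S$.

The set $S'=S\cup\{m,n\}$ is prime. Indeed, one side of a cut would contain at most one element $b$ of $S$. The side $\{b,m\}$ forces $b=\hat m$ and contradicts \eqref{bad}, and $\{b,n\}$ is excluded in the same way. The side $\{b,m,n\}$ forces $\hat m=\hat n$. The side $\{m,n\}$ makes $\{\hat m,\hat n\}$ a cut of $S$.

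On $S'$ the array $z$ vanishes outside the pairs $\{m,n\}$, $\{m,\hat m\}$ and $\{n,\hat n\}$. If on a triple $\{i,j,k\}$ it vanishes outside $\{i,j\}$, then \eqref{syz} gives $z_{ij}B_{ik}=z_{ji}B_{jk}$. Apply this to $\{m,n\}$ and all $k\in S\setminus\{\hat m,\hat n\}$. As $\{\hat m,\hat n\}$ is not a cut of $S$, we get $z_{mn}=z_{nm}=0$. Now apply it to the other two pairs, which are not cuts of $S'$. We get $z=0$ on $S'$, contrary to the maximality of $S$.
\end{proof}

\begin{proposition}\label{integrate}
A coherent system with $p\geq4$ and no cut at any point is multi-affine.
\end{proposition}
\begin{proof}
Since $w_i/w_j=\partial_i\sigma_j/\partial_j\sigma_i$, we have $\partial_i\partial_j\log w_i=\partial_i\partial_j\log w_j$. So the form $\sum_i\partial_i\log w_i\,dx_i$ is closed, and we can choose the common factor of the weights so that $\partial_iw_i=0$. Then $B_{ij}$ and $z_{ij}$ do not depend on $x_i$.

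By Lemma \ref{glue}, the linear system \eqref{split} on $N$ has a unique solution at each point, which is therefore smooth. Differentiating it in $x_i$ gives
\begin{equation}\label{dlambda}
\partial_i\lambda_j=-k_iB_{ij}\quad(i\neq j),\qquad\mbox{where }k_i:=\partial_i\mu_i.
\end{equation}
Put $\lambda=\sum_j\lambda_jdx_j$. For fixed $x_i$ we have $\lambda=d\log w_i-\mu_iw_i\,d\sigma_i$, hence $d\lambda\wedge d\sigma_i=0$. For distinct $i,j,l,m$ this reads
\[
(k_j-k_l)B_{jl}B_{im}+(k_l-k_m)B_{lm}B_{ij}+(k_m-k_j)B_{mj}B_{il}=0.
\]
Exchange $i$ and $j$ and subtract:
\begin{equation}\label{kk}
(k_i+k_j-k_l-k_m)(B_{il}B_{jm}-B_{im}B_{jl})=0.
\end{equation}
Suppose that at some point $k_1\geq\dots\geq k_p$ are not all equal. There is $r$ with $2\leq r\leq p-2$ such that $k_i+k_j>k_l+k_m$ whenever $i<j\leq r<l<m$. By \eqref{kk}, $\{1,\dots,r\}$ is a cut, which is excluded. So all the $k_i$ equal one function $k$, and \eqref{dlambda} shows that $\lambda=df$ for some $f$.

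By \eqref{curl} and \eqref{split}, $\partial_l(e^{-f}B_{ij})=\partial_j(e^{-f}B_{il})$. So there are functions $\phi_i$ with $\partial_j\phi_i=e^{-f}B_{ij}$ for $j\neq i$. By the symmetry of $B$ they form a gradient. We obtain $P$ with
\[
P_{ij}=e^{-f}B_{ij}\qquad(i\neq j),
\]
where subscripts on $P$ and $f$ denote derivatives. Translate so that $0\in X$, and subtract functions of one variable so that $P$ vanishes on the coordinate axes.

Put $\kappa=-ke^f/2$, so that \eqref{dlambda} becomes $f_{ij}=2\kappa P_{ij}$. Comparing third derivatives gives $B_{ij}\,\partial_l\kappa=B_{il}\,\partial_j\kappa$ for all $i\notin\{j,l\}$. Since $\{j,l\}$ is never a cut, $\kappa$ is constant. Hence $f=2\kappa P+\sum_ic_i(x_i)$. The relation $\partial_iB_{ij}=0$ means $P_{iij}+f_iP_{ij}=0$, that is,
\[
\partial_j\bigl(P_{ii}+\kappa P_i^2+c_i'P_i\bigr)=0\qquad(j\neq i).
\]
The bracket vanishes on the $i$-th axis, and so everywhere. In the variables $\int_0^{x_i}e^{-c_i}$ this becomes $P_{ii}+\kappa P_i^2=0$. Therefore $R=(e^{\kappa P}-1)/\kappa$, or $R=P$ if $\kappa=0$, is multi-affine, and $1+\kappa R>0$.

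Finally, $P_i(0,x_{-i})$ is the right-hand side of \eqref{MA}, and its gradient is a positive multiple of that of $\sigma_i$. Lemma \ref{level} concludes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For a regular system $\sigma$ the following are equivalent:
\begin{enumerate}
\item $\sigma$ guarantees equilibria, that is, in every game of strategic substitutes over $\sigma$ the bifunction $f_0$ has the fip and \eqref{NEP} has a solution;
\item $\sigma$ passes the five-player test;
\item $\sigma$ is coherent;
\item $\sigma$ is nested multi-affine.
\end{enumerate}
The implications $4\Rightarrow1\Rightarrow2\Rightarrow3$ hold without regularity.
\end{theorem}
\begin{proof}
In view of Propositions \ref{equiv}, \ref{pot}, \ref{join} and \ref{five}, only $3\Rightarrow4$ remains. We use induction on $p$. For $p\leq3$ take $\kappa=0$ and $R=\sum_{i<j}x_ix_j$. This is immediate for $p=2$, and it is Lemma \ref{additive} for $p=3$. If $p\geq4$ and there is no cut, apply Proposition \ref{integrate}.

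Otherwise, by regularity, some partition $N=U\cup W$ is a cut at every point. The direction of the gradient of $\sigma_i$ with respect to $x_W$ is then the same for all $i\in U$. It does not depend on $x_i$, because $\sigma_i$ does not. So it does not depend on $x_U$. Let $\sigma''_*(x_W)$ be one of these $\sigma_i$, with $x_U$ fixed. By Lemma \ref{level},
\[
\sigma_i(x)=\sigma'_i(x_U,\sigma''_*(x_W))\qquad(i\in U)
\]
with smooth functions $\sigma_i'$. Arguing in the same way for $W$, we see that $\sigma$ is the join of two systems $\sigma'$ and $\sigma''$ with fewer players.

Near each of its points, $\sigma'$ is obtained by a change of scale from a subsystem of $\sigma$ with players $U\cup\{j\}$, $j\in W$. So $\sigma'$ is coherent. A proper subset of $U$ is a cut of $\sigma'$ at $(x_U,\sigma''_*(x_W))$ if and only if it is a cut of $\sigma$ at $x$. So $\sigma'$ is regular. The same holds for $\sigma''$, and the induction hypothesis applies.
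\end{proof}

\begin{corollary}\label{small}
A regular system with at most four players guarantees equilibria if and only if it satisfies \eqref{K}.
\end{corollary}
\begin{proof}
For $p\leq4$, coherence is the same as reversibility.
\end{proof}

The next example shows that the number five is optimal.

\begin{example}\label{sharp}
Take players $0,1,\dots,4$. Put $Y=\sum_{k=1}^4x_k$, $Z=\sum_{k=1}^4k^2x_k$ and
\[
\sigma_0=\frac YZ,\qquad\sigma_j=\sum_{1\leq k\leq4,\ k\neq j}(j+k)\,\frac{x_0-k}{x_0-j}\,x_k\quad(1\leq j\leq4).
\]
The weights $w_0=Z^2$ and $w_j=(x_0-j)^2$ give the symmetric array
\[
B_{0j}=Z-j^2Y,\qquad B_{jk}=(j+k)(x_0-j)(x_0-k).
\]
At the point $(0,-1,0,0,1)$ we have $B_{0j}=15$ and
\[
(B_{12},B_{13},B_{14},B_{23},B_{24},B_{34})=(6,12,20,30,48,84).
\]
So on a small box around this point, $\sigma$ is a reversible system in which all quadruples, and hence $N$, are prime. By Corollary \ref{small}, every subsystem with four players guarantees equilibria. So does the linearization of $\sigma$ at any point, which is multi-affine with $R=\sum_{i<j}B_{ij}x_ix_j$.

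However, $z$ vanishes on $\{1,2,3,4\}$. By Lemma \ref{four}, a splitting on $N$ would vanish there too. It would give $\lambda_0=z_{j0}=2/(x_0-j)$ for every $j$, which is impossible. By Lemma \ref{glue} and Proposition \ref{five}, every smaller box contains a finite game of strategic substitutes over $\sigma$ with no pure equilibrium.
\end{example}

\begin{remark}
We comment on the scope of the theorem.
\begin{enumerate}
\item The case $\kappa\neq0$ cannot be reduced to $\kappa=0$. For \eqref{MA}, the weights $w_i=(1+\kappa R(0,x_{-i}))^2$ satisfy $\partial_iw_i=0$ and have the splitting with $\lambda=2\,d\log(1+\kappa R)$. When $N$ is prime this splitting is unique. Under the normalization $\partial_iw_i=0$, a change of scale alters $\lambda$ only by a form $\sum_jc_j(x_j)dx_j$. So the vanishing of $\partial_i\lambda_j=2\kappa P_{ij}$ is invariant.
\item The appearance of multi-affine polynomials is reminiscent of the classical theory of hexagonal webs \cite{BB}, and Lemma \ref{additive} is a classical type of argument from that theory.
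\item If $\sigma$ guarantees equilibria but is not regular, it is still coherent, and it is nested multi-affine near each point of an open dense set. We have not decided whether coherence implies existence on a box where the cuts change. Such a change occurs, for instance, at the diagonal of a symmetric system that is prime somewhere.
\end{enumerate}
\end{remark}

\section{Applications}\label{appl}

\subsection{Mixed variational inequality problem}

Regard a system as an operator $\sigma:X\to\R^p$. Given a non-empty compact product $C=\prod_iC_i\subset X$ and a continuous function $h(x)=\sum_ih_i(x_i)$ on $C$, we look for $x\in C$ such that
\begin{equation}\label{MVI}
\langle\sigma(x),y-x\rangle+h(y)-h(x)\geq0\quad\mbox{for all }y\in C.
\end{equation}
Neither convexity nor generalized monotonicity is assumed.

\begin{corollary}
Let $\sigma$ be regular. Problem \eqref{MVI} has a solution for all such $C$ and $h$ if and only if $\sigma$ is nested multi-affine. Otherwise it has no solution for some $h$ and some finite $C$ of arbitrarily small diameter, in which at most five factors have more than one point.
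\end{corollary}
\begin{proof}
Problem \eqref{MVI} is \eqref{NEP} with $\theta_i(x_i,t)=x_it+h_i(x_i)$. Apply Theorem \ref{main} and Proposition \ref{equiv}, with $L_i(a,t)=at$.
\end{proof}

\subsection{Games on networks}

We end with one example of nesting and one with a logarithmic potential.

\begin{example}
Let $U$ and $W$ be two markets, each with at least two firms, and put
\[
\sigma_i=\sum_{k\in U\setminus\{i\}}x_k+\varphi_U\Bigl(\sum_{k\in W}x_k\Bigr),\qquad
\sigma_j=\sum_{k\in W\setminus\{j\}}x_k+\varphi_W\Bigl(\sum_{k\in U}x_k\Bigr)
\]
for $i\in U$ and $j\in W$, where $\varphi_U$ and $\varphi_W$ are smooth with positive derivatives. This is the join of two systems that are additive up to scale. So it guarantees equilibria, with no relation required between the two spillovers.
\end{example}

\begin{example}
Let the players be the edges of a finite connected graph without loops. Edge $e$ chooses a conductance $x_e>0$. It reacts to the effective conductance $\sigma_e$ of the rest of the network between its end points. If $Q$ is the spanning tree polynomial, Kirchhoff's formula gives $Q=(x_e+\sigma_e)\,\partial_eQ$. The proof of Proposition \ref{pot} does not use the positivity of the derivatives of $\sigma$. It applies with $P=-\log Q$ and $L(a,t)=-\log(a+t)$. Hence \eqref{FP} has a solution for all non-increasing reactions with finitely many positive values.
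\end{example}

\begin{thebibliography}{99}

\bibitem{BKS} P.~Bayer, G.~Kozics and N.~G. Sz\H{o}ke. Best-response dynamics in directed network games. arXiv:2101.03863, 2021.

\bibitem{BB} W.~Blaschke and G.~Bol. \emph{Geometrie der Gewebe}. Springer, Berlin, 1938.

\bibitem{CS} J.~Cotrina and A.~Svensson. Finite intersection property for bifunctions and existence for quasi-equilibrium problems. arXiv preprint, 2020.

\bibitem{DHZ} P.~Dubey, O.~Haimanko and A.~Zapechelnyuk. Strategic complements and substitutes, and potential games. \emph{Games Econom. Behav.}, 54:77--94, 2006.

\bibitem{ER} A.~Ehrenfeucht and G.~Rozenberg. Primitivity is hereditary for 2-structures. \emph{Theoret. Comput. Sci.}, 70:343--358, 1990.

\bibitem{HKM} T.~Harks, M.~Klimm and J.~Matuschke. Pure Nash equilibria in resource graph games. \emph{J. Artificial Intelligence Res.}, 72:185--213, 2021.

\bibitem{Jensen} M.~K. Jensen. Aggregative games and best-reply potentials. \emph{Econom. Theory}, 43:45--66, 2010.

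\bibitem{K94b} N.~S. Kukushkin. A condition for the existence of a Nash equilibrium in games with public and private objectives. \emph{Games Econom. Behav.}, 7:177--192, 1994.

\bibitem{K94} N.~S. Kukushkin. A fixed-point theorem for decreasing mappings. \emph{Econom. Lett.}, 46:23--26, 1994.

\bibitem{K05} N.~S. Kukushkin. Strategic supplements in games with polylinear interactions. Working paper, 2005.

\bibitem{NT} R.~Nessah and G.~Tian. Existence of solution of minimax inequalities, equilibria in games and fixed points without convexity and compactness assumptions. \emph{J. Optim. Theory Appl.}, 157:75--95, 2013.

\bibitem{Novshek} W.~Novshek. On the existence of Cournot equilibrium. \emph{Rev. Econom. Stud.}, 52:85--98, 1985.

\bibitem{Seinsche} D.~Seinsche. On a property of the class of $n$-colorable graphs. \emph{J. Combin. Theory Ser. B}, 16:191--193, 1974.

\bibitem{Topkis} D.~M. Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM J. Control Optim.}, 17:773--787, 1979.

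\end{thebibliography}

\end{document}
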